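\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[linesnumbered]{algorithm2e}

\newcommand{\est}{\underline{s_a}}
\newcommand{\lst}{\overline{s_a}}
\newcommand{\ect}{\underline{e_a}}
\newcommand{\lct}{\overline{e_a}}
\newcommand{\MI}{\mathit{MI}_a}
\newcommand{\LS}{\mathit{LS}_a}
\newcommand{\RS}{\mathit{RS}_a}

\begin{document}

\title{Energetic Reasoning: An $O(n\log n)$ Checker, and Near-Linear Filtering for Few Distinct Heights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Energetic Reasoning (ER) for the Cumulative constraint compares the supply and the demand of a resource on time intervals. Derrien and Petit lowered the number of intervals to examine by a constant factor, which leaves it quadratic. We group the intervals into blocks, almost none of which need to be examined. For $n$ activities this gives a deterministic $O(n\log n)$ checker, which is optimal for algebraic computation trees. The best earlier bound was $O(n\,\alpha(n)\log n)$. If the activities have $k$ distinct heights, we also tighten, in time $O(kn\log^2 n)$, every bound that ER can tighten. With an extra factor logarithmic in the domain sizes, each new bound is at least as strong as the best ER adjustment over all intervals. For small $k$ this improves on the known $O(n^2)$ filtering. For unrestricted $k$, we show that finding the adjustable activities in near-linear time would give a near-linear algorithm for $(\min,+)$-convolution.
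\end{abstract}

\section{Introduction}

In the Cumulative Scheduling Problem, a set $\mathcal A$ of $n$ activities shares a resource of capacity $C$. Activity $a$ runs without interruption from time $s_a$ to time $e_a=s_a+p_a$, and uses $h_a$ units of the resource meanwhile. The times $s_a,e_a$ are integer variables. The capacity, the processing times $p_a$ and the heights $h_a$ are fixed positive integers. The constraint \textsf{Cumulative}~\cite{AB} requires
\[
\sum_{a\,:\,s_a\le t<e_a}h_a\le C\qquad\text{at every time } t.
\]

Energetic Reasoning (ER)~\cite{EL,BLN} is a strong but expensive relaxation of this constraint. It consists of a \emph{checker}, which looks for an overloaded interval, and a \emph{filtering} rule, which adjusts the bounds of the variables. Derrien and Petit~\cite{DP13} sharpened the description of the intervals that the checker has to visit, and obtained a faster $O(n^2)$ algorithm. To our knowledge, the best published bounds are now $O(n\,\alpha(n)\log n)$ for the checker~\cite{CSJP}, where $\alpha$ is the inverse Ackermann function, and $O(n^2)$ for the filtering~\cite{CPSJ}.

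This article replaces the list of intervals of interest by a matrix that can be searched without being built. We first derive a deterministic $O(n\log n)$ checker, with a matching lower bound for algebraic computation trees. The larger gain concerns the filtering. Let $k$ be the number of distinct heights, and let $D\ge2$ bound the sizes of the domains. In time $O(kn\log^2n)$ we tighten every bound that ER can tighten. In time $O(kn\log^2n\log D)$ we tighten each of them at least as much as the best interval would. Iterating either algorithm leads to the fixpoint of ER. Thus a filtering pass takes near-linear time when $k$ is bounded, for instance on a resource of bounded capacity. We do not improve on $O(n^2)$ when $k$ is close to $n$, and we show that $(\min,+)$-convolution reduces to that case.

\section{Background}

The domain of $s_a$ is the integer range $[\est,\lst]$. We call $\est$, $\lst$, $\ect=\est+p_a$ and $\lct=\lst+p_a$ the \emph{bounds} of $a$. The \emph{horizon} is the smallest interval containing all bounds. Every interval $[x,y]$ has integer ends $x\le y$. Running times are for a word RAM in which each input number fits in a word.

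If $a$ starts at $s$, its overlap with $[x,y]$ has length
\begin{equation}\label{eq:overlap}
O_a(s;x,y)=\max\bigl(0,\min(p_a,\;y-x,\;s+p_a-x,\;y-s)\bigr).
\end{equation}
Write $\LS(x,y)=O_a(\est;x,y)$ and $\RS(x,y)=O_a(\lst;x,y)$ for the left-shifted and right-shifted placements. The \emph{minimum intersection} is $\MI=\min(\LS,\RS)$, and the \emph{slack} is
\[
S(x,y)=C\,(y-x)-\sum_{a\in\mathcal A}h_a\,\MI(x,y).
\]
The smaller of the last two terms in (\ref{eq:overlap}) equals $(p_a+y-x-|2s+p_a-x-y|)/2$. The number $c_a=\est+\lct$ lies halfway between $2\est+p_a$ and $2\lst+p_a$. Hence
\begin{equation}\label{eq:switch}
\MI(x,y)=\RS(x,y)\ \text{ if } x+y\le c_a,\qquad
\MI(x,y)=\LS(x,y)\ \text{ if } x+y\ge c_a .
\end{equation}

\begin{proposition}[ER rules~\cite{EL,BLN}]
If some interval has negative slack, there is no schedule. Otherwise let $A_a(x,y)=\MI(x,y)+S(x,y)/h_a$ be the time that the other activities leave to $a$ in $[x,y]$. If $\LS(x,y)>A_a(x,y)$, then every schedule has $s_a\ge\lceil y-A_a(x,y)\rceil$.
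\end{proposition}

We say that $[x,y]$ \emph{refutes} the start $s$ of $a$ if $O_a(s;x,y)>A_a(x,y)$. No schedule uses a refuted start. The interval \emph{adjusts} $a$ if it refutes $\est$. Upper bounds are treated by reversing time, so we only describe the adjustment of $\est$.

\paragraph{\bf Characterizations by pairs of activities.}
Baptiste et al.~\cite{BLN} attach fifteen intervals to each pair of activities, and Schwindt~\cite{Sch} narrows this list. Derrien and Petit~\cite{DP13} prove that $y\mapsto\MI(x,y)$ has at most one point where its slope decreases, and use this to divide the number of intervals by seven. They treat the filtering in~\cite{DP14}. All these lists have quadratic size in the worst case.

\paragraph{\bf Checkers based on Monge matrices.}
Ouellet and Quimper~\cite{OQ} showed that the slack satisfies a Monge inequality and can be evaluated in logarithmic time with range trees. They obtained an $O(n\log^2n)$ checker, which Carlier et al.~\cite{CSJP} improved to $O(n\,\alpha(n)\log n)$. We build on both ideas of~\cite{OQ}.

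\paragraph{\bf Filtering algorithms.}
The algorithm of~\cite{BLN} is cubic. Bonifas~\cite{Bon}, Tesch~\cite{T16,T18}, and Ouellet and Quimper~\cite{OQ} gave $O(n^2\log n)$ algorithms, with various guarantees on the strength of one pass. Carlier et al.~\cite{CPSJ} reached $O(n^2)$. For edge-finding, Vil\'im~\cite{Vil} obtained $O(kn\log n)$ by treating each height separately, as we shall do.

\medskip
These results leave two questions.
\begin{enumerate}
\item What is the exact complexity of the checker?
\item When can the ER filtering be done in less than quadratic time?
\end{enumerate}

\section{A Characterization by Blocks}

A \emph{gridded instance of size $N$} consists of at most $N$ activities, an integer capacity of any sign, and integers $g_0\le\dots\le g_N$. We require that each value strictly between $g_0$ and $g_N$ occur in this grid at least as often as it occurs among the bounds. The \emph{cells} are the intervals $I_i=[g_{i-1},g_i]$; some may be single points. No cell has a bound in its interior. Sorting the $4n$ bounds turns the input into a gridded instance of size $4n-1$.

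For the sake of the filtering we allow a linear term. Fix integers $\lambda,\mu$, and put
\begin{align*}
\Phi(x,y)&=S(x,y)+\lambda x+\mu y,\\
M(i,j)&=\min\{\Phi(x,y): x\in I_i,\ y\in I_j,\ x\le y\}\qquad(i\le j).
\end{align*}
One entry of $M$ stands for a whole block of intervals. This includes the intervals of interest with an end of the form $c_a-t$, which need not lie on the grid.

\begin{theorem}\label{th:blocks}
In a gridded instance of size $N$ the following hold.
\begin{enumerate}
\item[(a)] For $i<i'<j<j'$,
\begin{equation}\label{eq:monge}
M(i,j')-M(i,j)\le M(i',j')-M(i',j).
\end{equation}
\item[(b)] After $O(N\log N)$ preprocessing, any entry of $M$, and an interval attaining it, can be computed in time $O(\log N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $x\le x'\le y\le y'$. For completeness we first prove the inequality of~\cite{OQ},
\begin{equation}\label{eq:mi}
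\MI(x,y')+\MI(x',y)\ge\MI(x,y)+\MI(x',y').
\end{equation}
We use (\ref{eq:switch}), and the additivity of $\LS$ and $\RS$ over adjacent intervals.

\emph{Case 1: $x+y'$ and $x'+y$ lie on the same side of $c_a$.} For one $X\in\{\LS,\RS\}$, the left side is $X(x,y')+X(x',y)=X(x,y)+X(x',y')$.

\emph{Case 2: $x'+y\le c_a\le x+y'$.} Here $x+x'\le c_a$, so $\LS(x,x')\ge\RS(x,x')$. The left side is $\LS(x,y')+\RS(x',y)\ge\RS(x,y)+\LS(x',y')$.

\emph{Case 3: $x+y'\le c_a\le x'+y$.} Here $y+y'\ge c_a$, so $\RS(y,y')\ge\LS(y,y')$. The left side is $\RS(x,y')+\LS(x',y)\ge\RS(x,y)+\LS(x',y')$.

In each case (\ref{eq:mi}) follows from $\LS,\RS\ge\MI$. Now let $(x,y)$ attain $M(i,j)$ and let $(x',y')$ attain $M(i',j')$. Then $x\le x'\le y\le y'$, and since the linear terms cancel,
\[
M(i,j')+M(i',j)\le\Phi(x,y')+\Phi(x',y)\le\Phi(x,y)+\Phi(x',y').
\]

(b) Number the activities so that $c_1\le c_2\le\cdots$. Let $L_a(t)$ and $R_a(t)$ be the lengths of the parts of $[\est,\ect]$ and $[\lst,\lct]$ that lie before $t$. Define
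\begin{align*}
P_q(t)&=\sum_{a\le q}h_aL_a(t)+\sum_{a>q}h_aR_a(t),\\
\Phi_q(x,y)&=C(y-x)+\lambda x+\mu y-P_q(y)+P_q(x).
\end{align*}
Thus $\Phi_q$ is $\Phi$ with $\MI$ replaced by $\LS$ for $a\le q$ and by $\RS$ for $a>q$. So $\Phi\ge\Phi_q$. By (\ref{eq:switch}), equality holds when $c_q\le x+y\le c_{q+1}$, where missing keys are read as $\pm\infty$. Each $P_q$ is affine on each cell.

\emph{The data structure.} Place the activities in a balanced search tree, one per node, in the above order. In version $i$ of the tree, the node of $a$ stores the affine pieces of $h_aL_a$ and $h_aR_a$ that are valid just after $g_{i-1}$, and so on all of $I_i$. It also stores the sums of these pieces over its subtree. As $i$ increases, the pieces of an activity change at most four times. Path copying~\cite{ST} therefore builds all versions in time $O(N\log N)$. When we descend from the root in versions $i$ and $j$ together, we obtain at each visited node $q$ the affine form of $\Phi_q$ on $I_i\times I_j$, in constant time per node. In particular, a search for the key $x+y$ evaluates $\Phi(x,y)$ in time $O(\log N)$.

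\emph{Entries with $i=j$.} On the subintervals of one cell, each $\MI$ is identically $0$ or identically $y-x$. So $\Phi$ is affine on the triangle $x\le y$, and we evaluate it at the three corners.

\emph{Entries with $i<j$.} Inside $I_i\times I_j$, the function $\Phi$ is affine along each line $x+y=\text{constant}$. Such a line through an integer point leaves the rectangle at integer points. Hence the minimum is attained on one of the four sides.

Consider a side with $x$ fixed; those with $y$ fixed are handled in the same way. We descend the tree while keeping a range $[y^-,y^+]$, initially $I_j$, that contains a minimizer. At node $q$ let $y_q=c_q-x$.
\begin{enumerate}
\item If $y_q\le y^-$, go right. Otherwise, if $y_q\ge y^+$, go left.
\item Otherwise, if the coefficient of $y$ in $\Phi_q$ is nonnegative, then $\Phi(x,y)\ge\Phi_q(x,y)\ge\Phi_q(x,y_q)=\Phi(x,y_q)$ for all $y\ge y_q$ in $I_j$. Set $y^+=y_q$ and go left.
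\item If that coefficient is negative, the same holds for $y\le y_q$. Set $y^-=y_q$ and go right.
\end{enumerate}
Every activity with $y^-<c_a-x<y^+$ stays in the current subtree. When the descent ends there is none. Then $\Phi(x,\cdot)$ is affine on $[y^-,y^+]$, and one of the two ends is a minimizer.
\qed
\end{proof}

To find the row minima of a triangular matrix satisfying (\ref{eq:monge}), one may read $O(N\alpha(N))$ entries~\cite{KK}, or $O(N)$ in expectation with randomization~\cite{Chan}. We use instead a simple square-root decomposition, in the spirit of Aggarwal and Klawe~\cite{AK}. It reads $O(N\log\log N)$ entries, but the next lemma makes the entries cheaper at each level of the recursion.

\begin{lemma}\label{lem:restrict}
Split the cells of a gridded instance of size $N$ into groups of consecutive cells. In total time $O(N\log N)$ one can build, for each group, a gridded instance that has exactly the cells of this group, and has the same slack on all intervals inside their union.
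\end{lemma}

\begin{proof}
Let a group have $N'$ cells, with union $[u,v]$. Keep the activities that have a bound strictly between $u$ and $v$. All grid occurrences of such a bound are among the $N'-1$ inner grid points of the group. So at most $N'-1$ activities are kept, and the grid condition is inherited.

For any other activity, each of the two placements covers $[u,v]$ or meets it in at most one point. On subintervals of $[u,v]$ we thus have $\MI(x,y)=y-x$ if $\lst\le u$ and $v\le\ect$, and $\MI(x,y)=0$ otherwise. We subtract the heights of the activities of the first kind from the capacity.

An activity is kept in at most four groups, and is subtracted in a range of consecutive groups. Binary search finds these groups, and prefix sums give the capacities.
\qed
\end{proof}

\begin{theorem}\label{th:rows}
In a gridded instance of size $N$, the values $\min_{j\ge i}M(i,j)$ for all rows $i$, with intervals attaining them, can be computed deterministically in time $O(N\log N)$.
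\end{theorem}

\begin{proof}
We use Algorithm~\ref{alg}. It calls the SMAWK algorithm~\cite{SMAWK}, which finds all row minima of a fully defined Monge matrix in a number of steps and entry evaluations linear in the number of rows plus columns. By (\ref{eq:monge}), after reversing the columns, it applies to any submatrix of $M$ whose row indices are all smaller than its column indices.

\begin{algorithm}[t]
\lIf{$N<16$}{evaluate all entries and return}
Build the structure of Theorem~\ref{th:blocks}(b)\;
Split $1,\dots,N$ into consecutive groups $G_1,\dots,G_\ell$, with $\ell,|G_t|\le\lceil\sqrt N\rceil$; let $f_t=\min G_t$\;
\lFor{$u=2$ \KwTo $\ell$}{run SMAWK on rows $f_1,\dots,f_{u-1}$ and columns $G_u$}
For each $t<\ell$, deduce a best column $j_t\in G_{t+1}\cup\dots\cup G_\ell$ for row $f_t$\;
Start with an empty stack\;
\For{$t=\ell-1$ {\bf down to} $1$}{
 Push the columns of $G_{t+1}$ in decreasing order\;\label{ln:push}
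 Pop all columns $j\le j_t$; let $J$ consist of these columns and $j_t$\;
 Run SMAWK on rows $G_t$ and columns $J$\;\label{ln:smawk}
 Push $j_t$\;
}
Recurse on the instance of each group given by Lemma~\ref{lem:restrict}\;
For each row, return the better result of line~\ref{ln:smawk} and of the recursion\;
\caption{Row minima of $M$.}\label{alg}
\end{algorithm}

\emph{Correctness.} The recursion covers the entries whose row and column are in the same group. For the others we prove this invariant after line~\ref{ln:push}: the stack is sorted with its smallest column on top, it is contained in $U_t=G_{t+1}\cup\dots\cup G_\ell$, and it contains a best column of $U_t$ for every row of $G_1\cup\dots\cup G_t$. This is clear for $t=\ell-1$.

Let $i\in G_t$ and $j>j_t$. By (\ref{eq:monge}),
\[
M(i,j)-M(i,j_t)\ge M(f_t,j)-M(f_t,j_t)\ge0 .
\]
So $J$ contains a best column of $U_t$ for row $i$, and line~\ref{ln:smawk} is correct. Next let $i<f_t$, and let $j<j_t$ be a popped column. Then
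\[
M(i,j_t)-M(i,j)\le M(f_t,j_t)-M(f_t,j)\le0 .
\]
So the remaining rows lose nothing when the popped columns are replaced by $j_t$. Pushing $G_t$ then gives the invariant for $t-1$.

\emph{Complexity.} The first loop makes $O(\sqrt N)$ calls of size $O(\sqrt N)$. In the second loop there are at most $N+\ell$ pushes, so the sets $J$ have total size $O(N)$. Hence $O(N)$ entries are read outside the recursion, and for some constant $c$,
\[
T(N)\le cN\log N+\sum_tT(|G_t|).
\]
For $N\ge16$ we have $\log|G_t|\le\frac23\log N$, and $\sum_t|G_t|=N$. Depth $d$ of the recursion thus costs at most $c\,(2/3)^dN\log N$. The base cases cost $O(N)$ in all.
\qed
\end{proof}

\begin{corollary}\label{cor:checker}
In deterministic time $O(n\log n)$ one can compute $4n-1$ intervals and their slacks, such that the ER checker fails if and only if one of these slacks is negative. Every algebraic computation tree that performs the check on all integer inputs has depth $\Omega(n\log n)$.
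\end{corollary}

\begin{proof}
An interval of negative slack meets the horizon. Clipping it to the horizon changes no $\MI$ and does not increase $S$. So Theorem~\ref{th:rows} with $\lambda=\mu=0$ gives the first claim. For the second, take $C=p_a=h_a=1$ and fix each $s_a$ to an integer $z_a$. The check succeeds exactly when the $z_a$ are distinct. Deciding this requires depth $\Omega(n\log n)$, even for integer inputs~\cite{Yao}.
\qed
\end{proof}

Algorithm~\ref{alg} only adds, subtracts, multiplies and compares the data, so it belongs to the model of the lower bound. This answers the first question in that model.

\section{A New Filtering Algorithm}

In this section the checker has succeeded, so $S\ge0$ and $A_a\ge0$ everywhere.

\begin{theorem}\label{th:filter}
Suppose that no interval has negative slack, that there are $k$ distinct heights, and that each domain has at most $D\ge2$ values.
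\begin{enumerate}
\item[(a)] In time $O(kn\log^2n)$ one can find all activities $a$ that some interval adjusts, and compute for each a new bound $\rho_a>\est$.
\item[(b)] In time $O(kn\log^2n\log D)$ one can compute such bounds with $\rho_a\ge\lceil y-A_a(x,y)\rceil$ for every interval $[x,y]$ that adjusts $a$.
\end{enumerate}
Both algorithms are deterministic and remove only refuted starts. Iterating either one, together with its mirror image and the checker, gives the same failure or the same final domains as iterating the ER rules.
\end{theorem}

The proof uses two lemmas. The first minimizes the slack, plus a linear term, over many ranges at once. A \emph{box} is a nonempty set $\{(x,y):x\in X,\ y\in Y,\ x\le y\}$, where $X$ and $Y$ are intervals inside the horizon.

\begin{lemma}\label{lem:boxes}
For fixed $\lambda,\mu$, the minima of $\Phi$ over $O(n)$ given boxes can be computed in total time $O(n\log^2n)$.
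\end{lemma}

\begin{proof}
Add two copies of each end of each $X$ and $Y$ to the grid. Its size is $N=O(n)$. The sets $X$, $Y$ and $X\cap Y$ are now unions of cells. So a query asks for the least $M(i,j)$ with $i_1\le i\le i_2$, $j_1\le j\le j_2$ and $i\le j$, where the two ranges list the cells contained in $X$ and in $Y$. We may assume $i_1\le j_1$ and $i_2\le j_2$.

If $i_2<j_1$, the query is a rectangle strictly above the diagonal. Otherwise it splits into two such rectangles, $[i_1,j_1-1]\times[j_1,j_2]$ and $[j_1,i_2]\times[i_2+1,j_2]$, which may be empty, and the triangle $\Delta(j_1,i_2)$. Here $\Delta(u,v)=\{(i,j):u\le i\le j\le v\}$.

\emph{Rectangles.} We use the following result of Gawrychowski, Mozes and Weimann~\cite[Theorem~1]{GMW}, which improves on Kaplan et al.~\cite{KMNS}. Let $B$ be an $N\times N$ matrix with constant-time access, such that $B(i,j)+B(i',j')\ge B(i,j')+B(i',j)$ whenever $i<i'$ and $j<j'$. After $O(N\log N)$ preprocessing, the maximum of any contiguous submatrix of $B$ can be found in time $O(\log N)$.

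As in~\cite{GMW}, we first complete the matrix. Let $K$ be three times an upper bound on all $|M(i,j)|$; such a bound is immediate from the data. Put $M'(i,j)=M(i,j)$ for $i<j$, and $M'(i,j)=-K(i-j+1)^2$ for $i\ge j$. Then
\[
M'(i,j+1)+M'(i+1,j)\le M'(i,j)+M'(i+1,j+1).
\]
This follows from (\ref{eq:monge}) if $i-j\le-2$, from the choice of $K$ if $i-j\in\{-1,0\}$, and from the convexity of the square if $i-j\ge1$. By summation, $M'$ satisfies (\ref{eq:monge}) for all $i<i'$ and $j<j'$. We take for $B$ the matrix $-M'$ with its columns reversed. Each access costs $O(\log N)$ by Theorem~\ref{th:blocks}(b). The preprocessing thus takes time $O(N\log^2N)$, and each rectangle takes $O(\log^2N)$.

\emph{Triangles.} Build a balanced binary tree over the cells. Going down from the root, Lemma~\ref{lem:restrict} gives a gridded instance for each node. At a node with cells $u,\dots,v$, apply Theorem~\ref{th:rows} to this instance and to its mirror image. This gives the row minima and the column minima of $\Delta(u,v)$. Running minima then give the minimum over $\Delta(i,v)$ and over $\Delta(u,i)$ for every $u\le i\le v$. Each level of the tree costs $O(N\log N)$.

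A triangle $\Delta(i,i)$ is a single entry. For $i<j$, take the node that separates $i$ from $j$, and let $w$ be the last cell of its left child. Then $\Delta(i,j)$ is the union of $\Delta(i,w)$ and $\Delta(w+1,j)$, whose minima are stored, and of the rectangle $[i,w]\times[w+1,j]$.
\qed
\end{proof}

The intervals that adjust an activity do not form a box, so Lemma~\ref{lem:boxes} does not directly give the best adjustment. The second lemma encloses them in a box on which the adjustment condition can be dropped. Separating detection from update in this way is an idea from edge-finding, which Tesch~\cite{T18} carried over to ER. Put
\[
\Psi_a=S-h_a(\LS-\RS),\qquad V_a(x,y)=y-\RS(x,y)-S(x,y)/h_a .
\]

\begin{lemma}\label{lem:update}
Suppose that $S\ge0$, and let $a$ be an activity.
\begin{enumerate}
\item[(i)] An interval $[x,y]$ adjusts $a$ if and only if $\Psi_a(x,y)<0$. In that case $V_a(x,y)=y-A_a(x,y)$. Clipping such an interval to the horizon keeps it adjusting and does not decrease $V_a$.
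\item[(ii)] An adjusting interval refutes every start $s$ with $\est\le s<V_a(x,y)$. Moreover,
\[
\max(\est,x,y-p_a)<V_a(x,y)\le\lst
\quad\text{and}\quad
V_a(x,y)\ge\est-\Psi_a(x,y)/h_a .
\]
\item[(iii)] Suppose that some interval adjusts $a$. Let $z_a$ be the largest value of $\max(\est,x,y-p_a)$ over the adjusting intervals inside the horizon. Let $V_a^*$ be the maximum of $V_a$ on the box $x\le z_a$, $y\le z_a+p_a$. Then $V_a^*\ge y-A_a(x,y)$ for every adjusting interval, and every start $s$ with $\est\le s<V_a^*$ is refuted.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $S\ge0$, each of the conditions $\LS>A_a$ and $\Psi_a<0$ forces $\LS>\RS$, and so $\MI=\RS$. When $\MI=\RS$, we have $\Psi_a=h_a(A_a-\LS)$ and $V_a=y-A_a$. This proves the first two claims. If $y\ge\lct$ then $\RS\ge\LS$, so an adjusting interval ends before $\lct$. Clipping it can therefore only raise $x$. This leaves $\LS$ and $\RS$ unchanged and does not increase $S$.

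(ii) Write $A=A_a(x,y)$. As $\LS>A\ge0$, formula (\ref{eq:overlap}) shows that each of $p_a$, $y-x$, $\ect-x$ and $y-\est$ is at least $\LS$, hence greater than $A$. This gives $y-A>\max(\est,x,y-p_a)$. It also gives $y-A\ge\est+\LS-A=\est-\Psi_a/h_a$. If $\est\le s<y-A$, all four terms of the minimum in (\ref{eq:overlap}) exceed $A$, so $s$ is refuted. The interval does not refute $\lst$, because $\RS=\MI\le A$. Hence $y-A\le\lst$.

(iii) The box contains every adjusting interval inside the horizon, so (i) gives the first claim. By (ii), an interval attaining $z_a$ refutes all starts in $[\est,z_a]$. Now let $z_a<s<V_a^*$, and let $(x,y)$ attain $V_a^*$. Since $\MI\le\RS$, we have $s<V_a(x,y)\le y-A_a(x,y)$. Therefore $x\le z_a<s<y\le z_a+p_a<s+p_a$. It follows that $O_a(s;x,y)=y-s>A_a(x,y)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:filter}]
The bounds of $a$ cut the horizon into at most five segments, and so cut any box into at most $25$ boxes. On each of these, $\Psi_a$ and $-h_aV_a$ have the form $S+\lambda x+\mu y+\text{constant}$, with $\lambda,\mu\in\{-h_a,0,h_a\}$. Call a \emph{round} the task of minimizing $\Psi_a$, or maximizing $V_a$, on $O(1)$ boxes for each activity. At most $9k$ pairs $(\lambda,\mu)$ occur. By Lemma~\ref{lem:boxes}, a round takes time $O(kn\log^2n)$.

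(a) One round gives the minimum $\psi_a$ of $\Psi_a$ over all intervals inside the horizon. By Lemma~\ref{lem:update}(i), some interval adjusts $a$ exactly when $\psi_a<0$. We then take $\rho_a=\est+\lceil-\psi_a/h_a\rceil$. By Lemma~\ref{lem:update}(ii), this removes only refuted starts.

(b) For an adjustable activity, Lemma~\ref{lem:update}(ii) gives $\est\le z_a<\lst$. For $\est<z<\lst$, we have $z_a\ge z$ exactly when $\Psi_a$ takes a negative value on the box $x\ge z$ or on the box $y\ge z+p_a$. Binary searches run in parallel find all the $z_a$ in $O(\log D)$ rounds. One more round gives all the $V_a^*$. By Lemma~\ref{lem:update}(iii) we may take $\rho_a=\lceil V_a^*\rceil$.

\emph{The fixpoint.} Call a family of domains \emph{stable} if the checker succeeds and no $\est$ or $\lst$ is refuted. Shrinking domains can only increase the minimum intersections, and so can only decrease $S$ and each $A_a$. Hence a negative slack stays negative, and a refuted start stays refuted. It follows that removing refuted starts from an end of a domain preserves every stable family contained in the current domains, and that the checker fails only if there is no such family. The ER rules and our two algorithms all proceed by such removals. Unless they fail, they stop exactly when the domains are stable. So either all three fail, or all three end at the unique largest stable family.
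\qed
\end{proof}

\section{Limits and Future Work}

Theorem~\ref{th:filter} answers the second question when $k\log^2n=o(n)$, or $k\log^2n\log D=o(n)$ for the stronger adjustments. The next result shows an obstacle to removing the factor $k$.

\begin{theorem}\label{th:hard}
Let $\tau_0,\dots,\tau_m$, $\beta_0,\dots,\beta_m$ and $\kappa_0,\dots,\kappa_{2m}$ be integers of absolute value at most $U$, where $m,U\ge1$. In time $O(m)$ one can build an instance with $O(m)$ activities, numbers polynomial in $mU$, and no negative slack. It contains activities $b_0,\dots,b_m$ such that some interval adjusts $b_i$ if and only if $\max_j(\beta_j+\kappa_{i+j})>\tau_i$.
\end{theorem}

\begin{proof}
Let $\gamma_i=\Gamma-6Ui$, where $\Gamma$ is chosen below. We first build activities whose energy $W=\sum_ah_a\MI$ satisfies, for $0\le i,j\le m$,
\begin{equation}\label{eq:target}
W(i,4m+j)=\gamma_i\,(4m+j-i)+\beta_j+\kappa_{i+j}-\tau_i .
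\end{equation}

\emph{Long activities.} Put $\varphi(u)=\kappa_u-3Uu^2$. For $0<u<2m$, create an activity with $p_a=2m$, $\ect=m+u$, $\lst=3m$ and height $w_u=2\varphi(u)-\varphi(u-1)-\varphi(u+1)\ge2U$. Its minimum intersection with $[i,4m+j]$ is $m+j-\max(0,i+j-u)$. Together these activities contribute $\varphi(i+j)$ plus an affine function of $(i,j)$. This accounts for the terms $\kappa_{i+j}-6Uij$ of (\ref{eq:target}). What remains has the form $\Gamma(4m+j-i)+F(i)+G(j)$. Here $F$ and $G$ are integer functions of magnitude $O(m^2U)$ that do not depend on $\Gamma$.

\emph{Unit activities.} An activity with $p_a=1$ contributes its height to the intervals that contain its window $[\est,\lct]$, and nothing to the others. We create
\begin{itemize}
\item one with window $[m,4m]$ and height $3m\Gamma+F(m)+G(0)$;
\item for $0\le i<m$, one with window $[i,4m]$ and height $\Gamma+F(i)-F(i+1)$;
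\item for $0<j\le m$, one with window $[m,4m+j]$ and height $\Gamma+G(j)-G(j-1)$.
\end{itemize}
The sums telescope and give (\ref{eq:target}). Choose $\Gamma=O(m^2U)$ so that all these heights are positive and $\gamma_m\ge\sum_uw_u$.

Fix $i$, and let $[x,y]\subseteq[i,5m]$. If $x>m$ or $y<4m$, only long activities contribute, so $W(x,y)\le\gamma_i(y-x)$. If $i<x\le m$ and $y\ge4m$, then (\ref{eq:target}) gives $W(x,y)-\gamma_i(y-x)\le-6U+3U<0$. The remaining intervals are those in (\ref{eq:target}) that start at $i$. Hence
\begin{equation}\label{eq:dense}
\exists\,[x,y]\subseteq[i,5m]:\ W(x,y)>\gamma_i(y-x)
\quad\Longleftrightarrow\quad
\max_j(\beta_j+\kappa_{i+j})>\tau_i .
\end{equation}

\emph{The activities $b_i$.} Let $C$ be $\Gamma$ plus the sum of all heights so far, and let $Z=5m(m+4)$. Activity $b_i$ has earliest start $i$, earliest end $5m$, latest start $Z$ and height $C-\gamma_i$. The total energy of all activities is at most $5mC(m+2)$. An interval with $x<5m$ and $y>Z$ therefore has slack at least $5mC$, and adjusts no $b_i$.

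On all other intervals, every $b_i$ has minimum intersection $0$, so $S=C(y-x)-W$. Moving an end of an interval by one unit changes $W$ by at most $C$. So on these intervals $S$ is nonnegative, and does not increase when we pass to a subinterval. If one of them adjusts $b_i$, then so does its intersection with $[i,5m]$. A subinterval of $[i,5m]$ adjusts $b_i$ exactly when $C(y-x)-W(x,y)<(C-\gamma_i)(y-x)$. We conclude by (\ref{eq:dense}).
\qed
\end{proof}

By parallel binary search on the $\tau_i$, logarithmically many calls to an algorithm that lists the adjustable activities compute all the values $\max_j(\beta_j+\kappa_{i+j})$. Up to negation, reversal and padding of the sequences, this is $(\min,+)$-convolution. A truly subquadratic algorithm for that problem, on polynomially bounded integers, was found only recently~\cite{AVW}, and no near-linear one is known. Removing the factor $k$ from Theorem~\ref{th:filter}(a) would give one.

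We leave open whether ER filtering is possible in time $O(n^{2-\varepsilon})$ for every $k$, and whether the factor $\log D$ can be removed. Our bounds concern a single pass, and say nothing about the number of passes needed to reach the fixpoint. The algorithms have not been implemented, so their behavior inside a solver remains to be measured.

\begin{thebibliography}{99}

\bibitem{AK} A. Aggarwal and M. Klawe. Applications of generalized matrix searching to geometric algorithms. \emph{Discrete Applied Mathematics} 27, 1990.

\bibitem{SMAWK} A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2, 1987.

\bibitem{AB} A. Aggoun and N. Beldiceanu. Extending CHIP in order to solve complex scheduling and placement problems. \emph{Mathematical and Computer Modelling} 17, 1993.

\bibitem{AVW} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

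\bibitem{BLN} P. Baptiste, C. Le Pape and W. Nuijten. Satisfiability tests and time-bound adjustments for cumulative scheduling problems. \emph{Annals of Operations Research} 92, 1999.

\bibitem{Bon} N. Bonifas. A $O(n^2\log(n))$ propagation for the energy reasoning. \emph{ROADEF}, 2016.

\bibitem{CPSJ} J. Carlier, E. Pinson, A. Sahli and A. Jouglet. An $O(n^2)$ algorithm for time-bound adjustments for the cumulative scheduling problem. \emph{European Journal of Operational Research} 286, 2020.

\bibitem{CSJP} J. Carlier, A. Sahli, A. Jouglet and E. Pinson. A faster checker of the energetic reasoning for the cumulative scheduling problem. \emph{International Journal of Production Research} 60, 2022.

\bibitem{Chan} T. M. Chan. (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. \emph{SODA}, 2021.

\bibitem{DP13} A. Derrien and T. Petit. The energetic reasoning checker revisited. arXiv:1310.5564, 2013.

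\bibitem{DP14} A. Derrien and T. Petit. A new characterization of relevant intervals for energetic reasoning. \emph{CP}, 2014.

\bibitem{EL} J. Erschler and P. Lopez. Energy-based approach for task scheduling under time and resources constraints. \emph{2nd International Workshop on Project Management and Scheduling}, 1990.

\bibitem{GMW} P. Gawrychowski, S. Mozes and O. Weimann. Improved submatrix maximum queries in Monge matrices. \emph{ICALP}, 2014. arXiv:1307.2313.

\bibitem{KMNS} H. Kaplan, S. Mozes, Y. Nussbaum and M. Sharir. Submatrix maximum queries in Monge matrices and Monge partial matrices, and their applications. \emph{SODA}, 2012.

\bibitem{KK} M. Klawe and D. Kleitman. An almost linear time algorithm for generalized matrix searching. \emph{SIAM Journal on Discrete Mathematics} 3, 1990.

\bibitem{OQ} Y. Ouellet and C.-G. Quimper. A $O(n\log^2n)$ checker and $O(n^2\log n)$ filtering algorithm for the energetic reasoning. \emph{CPAIOR}, 2018.

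\bibitem{ST} N. Sarnak and R. E. Tarjan. Planar point location using persistent search trees. \emph{Communications of the ACM} 29, 1986.

\bibitem{Sch} C. Schwindt. PhD thesis (in German), Universit\"at Karlsruhe, 1998.

\bibitem{T16} A. Tesch. A nearly exact propagation algorithm for energetic reasoning in $O(n^2\log n)$. \emph{CP}, 2016.

\bibitem{T18} A. Tesch. Improving energetic propagations for cumulative scheduling. \emph{CP}, 2018.

\bibitem{Vil} P. Vil\'im. Edge finding filtering algorithm for discrete cumulative resources in $O(kn\log n)$. \emph{CP}, 2009.

\bibitem{Yao} A. C.-C. Yao. Lower bounds for algebraic computation trees with integer inputs. \emph{SIAM Journal on Computing} 20, 1991.

\end{thebibliography}

\end{document}
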